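\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Tight Bounds for Fair Computer-Aided Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a human decision-maker consults a classifier, we would like neither of them to discriminate. Morgan and Pass showed that, with fairness error $\epsilon$ and $k$ classes, this is possible only if the classes split into perfectly distinguishable blocks inside which the groups' base rates agree up to $O(k\epsilon)$. This says little once $k$ exceeds $1/\epsilon$.

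We prove that there is also a split into blocks that are distinguishable with error $\eta$ and whose base rates agree up to $O(\epsilon\min\{\log k,\sqrt m\}/\eta)$, where $m$ is the number of groups. Thus the dependence on $k$ drops exponentially, and it disappears for a fixed number of groups. Our main theorem determines the optimal bound, up to an absolute constant, jointly in $k$, $m$, $\eta$ and the two fairness errors. For $\eta=0$ we obtain the exact constants in both directions of the Morgan--Pass theorem.
\end{abstract}

\section{Introduction}
Decisions about bail, credit and medical care are often made by a person who has first been shown an algorithmic score. The debate over the COMPAS recidivism tool \cite{compas} concerned mostly the fairness of the score. Morgan and Pass \cite{MP} pointed out a second problem: even a fair score may give its reader a reason to treat groups differently. This paper asks how much structure a classification task must have for both problems to be avoidable, particularly when there are many classes (say, diagnoses or types of offense).

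We work in their model. An \textbf{individual} $\sigma$, drawn from a distribution $\D$, has a \textbf{class} $f(\sigma)$, a \textbf{group} $g(\sigma)$ and \textbf{features} $O(\sigma)$. The tuple $\cP=(\D,f,g,O)$ is a \textbf{classification context}. A classifier maps the features to an outcome. A decision-maker (DM) sees the outcome and the group, and takes an action whose utility depends on the class.

\paragraph{Fairness for the Classifier: Fair Treatment.}
A classifier satisfies \textbf{$\epsilon$-fair treatment} if, within each class, the probability of each outcome varies between groups by a factor of at most $e^\epsilon$. The case $\epsilon=0$ is equalized odds \cite{HPS}.

\paragraph{Fairness for the Decision-Maker: Rational Fairness.}
A classifier satisfies \textbf{$\delta$-rational fairness} if, whatever the utility function, the DM can ignore the group and still earn an $e^{-\delta}$ fraction of the optimal expected utility, conditioned on any group and outcome.

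\subsection{Our Main Theorem}
A context is \textbf{$\tau$-trivial} if its classes can be partitioned into blocks so that (a) the base rates conditioned on each block vary between groups by a factor of at most $e^\tau$, and (b) the features determine the block. The main theorem of \cite{MP} has two parts. First, an $\epsilon$-trivial context admits $0$-fair treatment together with $2\epsilon$-rational fairness. Second, for $\epsilon<3/2$, a context with $k$ classes that admits $\epsilon$-fair treatment together with $\epsilon/5$-rational fairness is $4(k-1)\epsilon$-trivial.

\paragraph{The case of perfect distinguishability (warm-up).}
We begin with the exact form of that theorem. For $\epsilon,\tau\ge0$ and $0\le\delta<\ln2$, put
\[
\Delta=\Delta(\epsilon,\delta)=2\epsilon+2\ln\frac1{2e^{-\delta}-1},
\qquad
\delta_m(\tau)=\ln\frac{m}{1+(m-1)e^{-\tau}} .
\]
By convexity, $2\epsilon+4\delta\le\Delta\le2\epsilon+7\delta$ for $\delta\le1/2$, and $\delta_m(\tau)\le(1-1/m)\tau$.

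\begin{theorem}\label{thm:exact}
\emph{(Exact constants.)} Let $k,m\ge2$, and let $\cP$ have at most $k$ classes and at most $m$ groups.
\begin{enumerate}
\item[(1)] If $\cP$ is $\tau$-trivial, then some classifier satisfies $0$-fair treatment and $\delta_m(\tau)$-rational fairness.
\item[(2)] If some classifier satisfies $\epsilon$-fair treatment and $\delta$-rational fairness, with $\delta<\ln2$, then $\cP$ is $(k-1)\Delta$-trivial.
\end{enumerate}
The bound in (1) cannot be decreased for any $\tau$ and $k\ge m$. The bound in (2) cannot be decreased for any $k,m,\epsilon,\delta$.
\end{theorem}

For the parameters of \cite{MP} we have $\Delta\le3\epsilon$. The restriction $\delta<\ln2$ is needed: with two groups every classifier satisfies $\ln2$-rational fairness, as the DM can toss a coin between the two best responses.

\paragraph{The general case.}
So the factor $k-1$ cannot be avoided if the blocks must be told apart without a single mistake. Our main result is that most of this factor is due to that requirement. Call a context \textbf{$(\tau,\eta)$-trivial} if (a) holds and the block can be predicted from the features with error at most $\eta$. Define
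\begin{equation}\label{eq:param}
K=\lfloor\eta k\rfloor+3,\qquad n=\min\{m,K\},\qquad \ell=\min\{m,\ln K\},\qquad R=\sqrt{\ell\,\ln(en/\ell)},
\end{equation}
and, reading $1/0$ as $\infty$,
\[
T(k,m,\eta)=\min\{k-1,\ 50R/\eta\}.
\]

\begin{theorem}\label{thm:informal}
\emph{(The full trade-off, informal.)} A context that admits $\epsilon$-fair treatment together with $\delta$-rational fairness is $(\Delta\cdot T(k,m,\eta),\eta)$-trivial for every $\eta\in[0,1]$. For $\epsilon\le3/2$ and $\eta\le1/400$, this is optimal up to an absolute constant for all $k$ and $m$.
\end{theorem}

At $\eta=0$ this is Theorem \ref{thm:exact} (2). For any fixed $\eta\in(0,1/400]$, the factor $k-1$ is replaced by the following optimal orders of growth.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Number of groups & $m\le\ln k$ & $\ln k\le m\le k$ & $m\ge k$\\ \hline
Order of $T$ & $\sqrt m$ & $\sqrt{\ln k\cdot\ln(em/\ln k)}$ & $\ln k$\\ \hline
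\end{tabular}
\end{center}
When $\Delta T$ is bounded, the prediction error is $O(\eta)$ within \emph{every} group, so the mistakes cannot be concentrated on a small minority. Appendix \ref{app} adds a characterization that allows no error and loses only an absolute constant; it replaces the partition by a linear program.

\subsection{Related Work}
The closest work is \cite{MP}, and we know of no later improvement of its main theorem. Besides the model, we take three ideas from it: a two-action game that extracts information from rational fairness, the graph of ``ambiguous'' classes, and the fact that ambiguous classes have similar base-rate ratios. The last of these rests on an identity of Chouldechova \cite{Ch}. Section \ref{sec:spread} sharpens these steps.

Kleinberg, Mullainathan and Raghavan \cite{KMR} proved that approximate calibration and balance force nearly equal base rates or nearly perfect prediction. Our relaxed notion of triviality is a many-class analogue of their conclusion. Further approximate results \cite{Pleiss,Bell,Smola} concern two classes, and Grazioso et al.\ \cite{Graz} study exact criteria for many classes. The error-free case of Theorem \ref{thm:exact} (2) is essentially the double Markov lemma of information theory \cite{CK}.

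Our proof connects fairness to low-diameter partitions of metric spaces. Such partitions are known with loss $O(\log k)$ for any $k$ points \cite{LR,Bartal}, $O(\sqrt m)$ in $\ell_\infty^m$ \cite{KORW,Naor}, and $O(p^2\sqrt{\log k})$ for $k$ points in $L_p$ with $p\ge2$ \cite{NR}. Given our reduction, the first two would already yield the simplified bound in the abstract. They do not yield the optimal joint bound, so we prove the partition lemma that we need from scratch. It uses several classical devices: the ground-state and IMS localization identities \cite{Simon}, Herbst's argument \cite{Ledoux}, and Cheeger rounding, which Alon and Klartag \cite{AK} applied to a related partition problem. Our lower bound uses the random matrices that show Spencer's discrepancy theorem \cite{Spencer} to be tight.

\subsection{Proof Outline}
\paragraph{From fairness to geometry.}
Represent each class by the vector of its log base rates, with one coordinate per group. The two fairness conditions force classes that share an outcome to be within distance $\Delta$ in a suitable metric. Weight each pair of classes by how often the classifier confuses them. It then suffices to cut this weighted graph into pieces of small diameter while cutting weight at most $\eta$. With two groups the classes lie on a line, and randomly shifted intervals of length $\Delta/\eta$ do the job.

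\paragraph{Finding a block (many groups).}
We reweight the classes so as to minimize the sum of a boundary term and an entropy term. Minimality forces every coordinate to be concentrated under the new weights, so a typical class is far from the mean in only $O(\ell)$ coordinates. We then localize all coordinates at once, paying only for the far ones, and round the result to a set. Grouping nearby classes into cells beforehand lowers the entropy from $\ln k$ to $\ln K$.

\paragraph{Optimality.}
Every graph with edges of length at most $\Delta$ comes from some fair classifier. Paths and subdivided hypercubes then give the matching lower bounds.

\section{Preliminaries and Definitions}
The definitions in this section are those of \cite{MP}.

\subsection{Notation}
For $x,y>0$ let $\mu(x,y)=|\ln(x/y)|$. We set $\mu(0,0)=0$, and $\mu(x,y)=\infty$ if exactly one argument is zero. Probabilities conditioned on a null event are $0$. For a real vector $v$, let $\osc(v)=\max_iv_i-\min_iv_i$.

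\subsection{Classification Context}
In a context $\cP=(\D,f,g,O)$, the distribution $\D$ has finite support, and $f,g,O$ are functions on that support. The classes $c,c',\dots$ are the values of $f$, and the groups $X,Y,\dots$ are the values of $g$. A \textbf{classifier} $\C$ is a randomized map from features to a countable set of outcomes. We only consider outcomes of positive probability.

Inside probabilities, $c$, $X$ and $o$ abbreviate the events $f(\sigma)=c$, $g(\sigma)=X$ and $\C(O(\sigma))=o$, for $\sigma\sim\D$. We write
\[
\nu(c)=\Pr[c],\qquad \alpha_X(c)=\Pr[c\mid X],\qquad q_c(X)=\Pr[X\mid c],
\]
and extend $\nu$ and $\alpha_X$ to sets of classes by summation.

\subsection{Fair Treatment}
\begin{definition}
$\C$ satisfies \textbf{$\epsilon$-fair treatment} if $\mu(\Pr[o\mid c,X],\Pr[o\mid c,Y])\le\epsilon$ for all $o,c,X,Y$.
\end{definition}

\subsection{Rational Fairness}
A \textbf{game} consists of a finite set of actions and a utility $u(c,a)\in[0,1]$ for each class $c$ and action $a$. A \textbf{fair strategy} assigns to each outcome $o$ a distribution $s(o)$ over actions.

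\begin{definition}
$\C$ satisfies \textbf{$\delta$-rational fairness} if every game has a fair strategy $s$ such that, whenever $\Pr[X,o]>0$,
\[
\E[u(f(\sigma),s(o))\mid X,o]\ \ge\ e^{-\delta}\max_a\E[u(f(\sigma),a)\mid X,o].
\]
\end{definition}

\section{Characterizing Fair Classifiers}
\begin{definition}\label{def:trivial}
$\cP$ is \textbf{$(\tau,\eta)$-trivial} if its classes can be partitioned into blocks so that:
\begin{enumerate}
\item[(a)] $\mu(\Pr[c\mid f(\sigma)\in B,X],\Pr[c\mid f(\sigma)\in B,Y])\le\tau$ for every block $B$, class $c\in B$ and groups $X,Y$;
\item[(b)] some randomized function of $O(\sigma)$ outputs the block of $f(\sigma)$ with probability at least $1-\eta$.
\end{enumerate}
\end{definition}
Being $(\tau,0)$-trivial is the same as being $\tau$-trivial in the sense of \cite{MP}. If a class is absent from some group, then neither triviality nor fair treatment can hold with a finite parameter. We therefore assume that all $\alpha_X(c)$ are positive.

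\begin{theorem}[Theorem \ref{thm:informal}, restated]\label{thm:main}
Let $k,m\ge2$, $\epsilon\ge0$, $0\le\delta<\ln2$ and $\eta\in[0,1]$. Write $\Delta=\Delta(\epsilon,\delta)$ and $T=T(k,m,\eta)$. All contexts below have at most $k$ classes and at most $m$ groups.
\begin{enumerate}
\item[(1)] If $\cP$ is $(\tau,\eta)$-trivial, then, after changing the features of a set of individuals of probability at most $\eta$, some classifier satisfies $0$-fair treatment and $\delta_m(\tau)$-rational fairness.
\item[(2)] If some classifier for $\cP$ satisfies $\epsilon$-fair treatment and $\delta$-rational fairness, then $\cP$ is $(\Delta T,\eta)$-trivial. Moreover, the block predictor can be chosen so that its error within each group is also at most $e^{2\Delta T}\eta$.
\item[(3)] There is an absolute constant $\gamma>0$ such that, if $\epsilon\le3/2$, $\eta\le1/400$ and $\Delta>0$, then some context admits such a classifier and is not $(\gamma\Delta T,\eta)$-trivial.
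\end{enumerate}
\end{theorem}

We record some facts about the parameters in \eqref{eq:param}. We have $1\le\ell\le n\le K$, and either $\ell=\ln K$ or $\ell=n=m$. Together with $\ln(ex)\le x$, this gives
\begin{equation}\label{eq:R}
1\le\ln(en/\ell)\le1+\ell,\qquad \sqrt\ell\le R\le\min\{\sqrt m,\ 1+\ell\}.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}
Theorem \ref{thm:exact} is proved along the way.

\subsection{Base-Rate Distance and Posterior Spread}\label{sec:spread}
Define the \textbf{base-rate distance} between two classes by
\[
d(c,c')=\max_{X,Y}\ln\frac{\alpha_X(c)\,\alpha_Y(c')}{\alpha_Y(c)\,\alpha_X(c')}=\osc(\ln q_c-\ln q_{c'}).
\]
The equality is Bayes' rule. This is Hilbert's projective metric; it is symmetric and obeys the triangle inequality. We write $\diam$ for diameter under $d$. As $q_c$ and $q_{c'}$ both sum to $1$, the vector $\ln q_c-\ln q_{c'}$ has both a nonnegative and a nonpositive entry. Hence
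\begin{equation}\label{eq:inf}
\|\ln q_c-\ln q_{c'}\|_\infty\le d(c,c')\le2\|\ln q_c-\ln q_{c'}\|_\infty .
\end{equation}

\begin{claim}\label{clm:diam}
A block of diameter at most $\tau$ satisfies condition (a) of Definition \ref{def:trivial}. A block satisfying (a) has diameter at most $2\tau$.
\end{claim}
\begin{proof}
Fix $X,Y$. Let $r_c=\ln(\alpha_X(c)/\alpha_Y(c))$ and $r_B=\ln(\alpha_X(B)/\alpha_Y(B))$. Condition (a) says that $|r_c-r_B|\le\tau$ for $c\in B$, while $d(c,c')$ is the largest value of $|r_c-r_{c'}|$ over $X,Y$. The first assertion holds because $r_B$ lies between the least and the greatest $r_c$ with $c\in B$. The second is the triangle inequality.
\end{proof}

For the rest of this subsection, let $\C$ satisfy $\epsilon$-fair treatment. Fix an outcome $o$. The posteriors $p_X(c)=\Pr[c\mid X,o]$ then have the same support $S_o$ for all groups $X$. Define the \textbf{spread} of $o$ as
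\[
h_o=\max_{X,Y}\ \max_{c,c'\in S_o}\ \ln\frac{p_X(c)\,p_Y(c')}{p_Y(c)\,p_X(c')} .
\]
In a given game, let $U_X(a)=\sum_cp_X(c)u(c,a)$.

\begin{claim}\label{clm:RFspread}
If $\C$ satisfies $\delta$-rational fairness with $\delta<\ln2$, then $h_o\le\Delta-2\epsilon$ for every $o$.
\end{claim}
\begin{proof}
Suppose that $h_o>0$ is attained at $X,Y,c,c'$. Consider the game with two actions $a_c$ and $a_{c'}$. For $x\in\{c,c'\}$, action $a_x$ pays $\lambda/\sqrt{p_X(x)p_Y(x)}$ on class $x$ and $0$ otherwise, where $\lambda>0$ is small enough to keep the utilities in $[0,1]$. Then
\[
\frac{U_X(a_{c'})}{U_X(a_c)}=\frac{U_Y(a_c)}{U_Y(a_{c'})}=e^{-h_o/2}.
\]
Playing $a_c$ with probability $t$ earns the fraction $t+(1-t)e^{-h_o/2}$ of the optimum in group $X$, and the fraction $1-t+te^{-h_o/2}$ in group $Y$. For some $t$ both are at least $e^{-\delta}$. Adding them gives $1+e^{-h_o/2}\ge2e^{-\delta}$, which is the claim.
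\end{proof}

\begin{claim}\label{clm:spreadRF}
If $h_o\le h$ for all $o$, then $\C$ satisfies $\delta_m(h/2)$-rational fairness. If also $|S_o|\le2$ for all $o$, then it satisfies $\delta_2(h/2)$-rational fairness.
\end{claim}
\begin{proof}
Fix a game and an outcome $o$, and let $a_X$ maximize $U_X$. If some $U_X(a_X)$ is $0$, then all utilities vanish on $S_o$ and every action is optimal. Otherwise, let $A_{XY}=U_X(a_Y)/U_X(a_X)$. Each ratio $U_X(a)/U_Y(a)$ with $U_Y(a)>0$ is a weighted average of the ratios $p_X(c)/p_Y(c)$ for $c\in S_o$. Hence $A_{XY}A_{YX}\ge e^{-h}$, and so $A_{XY}+A_{YX}\ge2e^{-h/2}$. Since $A_{XX}=1$, every distribution $\lambda$ over groups satisfies
\[
\lambda^{\top}A\lambda\ \ge\ e^{-h/2}+(1-e^{-h/2})\sum_X\lambda_X^2\ \ge\ e^{-h/2}+\frac{1-e^{-h/2}}m=e^{-\delta_m(h/2)} .
\]
By the minimax theorem, some distribution $s$ has $(As)_X\ge e^{-\delta_m(h/2)}$ for all $X$. On outcome $o$, the DM plays $a_Y$ with probability $s_Y$.

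If $|S_o|\le2$, then all the posteriors lie on a segment whose endpoints are the posteriors of two groups. Apply the above to those two groups. The utility of a fixed mixed action is linear in the posterior and the optimal utility is convex in it, so the guarantee extends to the whole segment.
\end{proof}

\begin{lemma}\label{lem:local}
For every $o$ we have $|\diam(S_o)-h_o|\le2\epsilon$. In particular, if $\C$ also satisfies $\delta$-rational fairness with $\delta<\ln2$, then $\diam(S_o)\le\Delta$.
\end{lemma}
\begin{proof}
For $c,c'\in S_o$, Bayes' rule gives
\[
\frac{p_X(c)\,p_Y(c')}{p_Y(c)\,p_X(c')}=\frac{\alpha_X(c)\,\alpha_Y(c')}{\alpha_Y(c)\,\alpha_X(c')}\cdot\frac{\Pr[o\mid c,X]}{\Pr[o\mid c,Y]}\cdot\frac{\Pr[o\mid c',Y]}{\Pr[o\mid c',X]} .
\]
Each of the last two factors lies in $[e^{-\epsilon},e^\epsilon]$. The second assertion follows from Claim \ref{clm:RFspread}.
\end{proof}

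\subsection{Proof of Theorem \ref{thm:main} (1)}\label{sec:one}
Suppose first that $\cP$ is $\tau$-trivial, and let $\C$ output the block. The outcome is then a function of the class, so $\C$ satisfies $0$-fair treatment. Each $S_o$ is a block, so $h_o\le2\tau$ by Claim \ref{clm:diam} and Lemma \ref{lem:local}. Claim \ref{clm:spreadRF} gives $\delta_m(\tau)$-rational fairness. This proves Theorem \ref{thm:exact} (1).

Now let $\cP$ be $(\tau,\eta)$-trivial. The deterministic predictor that outputs a most likely block has error at most $\eta$. Give each individual on whom it errs a previously unused feature value that names the correct block. The base rates do not change, so the new context is $\tau$-trivial and the previous paragraph applies. \qed

\subsection{Finding One Block}
The next lemma is the core of the proof. The parameters $K,n,\ell,R$ are those of \eqref{eq:param}, with $0<\eta\le1$.

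\begin{lemma}\label{lem:block}
Let $V$ be a nonempty finite set, partitioned into at most $K$ \emph{cells}. Let $\nu:V\to(0,\infty)$, and let $w:V\times V\to[0,\infty)$ be symmetric with $\sum_{v'}w(v,v')\le\nu(v)$ for all $v$. Let $F_1,\dots,F_n:V\to\mathbb R$ satisfy
\[
|F_i(v)-F_i(v')|\le1\ \text{ if }w(v,v')>0,\qquad |F_i(v)-F_i(v')|\le4/\eta\ \text{ if $v,v'$ share a cell}.
\]
Then there is a nonempty $A\subseteq V$ such that each $F_i$ varies by at most $25R/\eta$ on $A$, and
\[
w(A,V\setminus A):=\sum_{v\in A,\,v'\notin A}w(v,v')\le\frac\eta2\,\nu(A).
\]
\end{lemma}

We first fix notation. In sums over ordered pairs $(v,v')$ we write $w,\phi,\phi'$ for $w(v,v'),\phi(v),\phi(v')$. Let
\[
\|\phi\|^2=\sum_v\nu(v)\phi(v)^2,\qquad \En(\phi,\zeta)=\frac12\sum w\,(\phi-\phi')(\zeta-\zeta'),\qquad \En(\phi)=\En(\phi,\phi).
\]
From $\phi\phi'\le(\phi^2+\phi'^2)/2$ we get
\begin{equation}\label{eq:rows}
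\sum w\,\phi\phi'\le\|\phi\|^2 .
\end{equation}
Put $L=\ln K\ge1$ and $\kappa=\eta^2/(16L)$. When $\|\phi\|=1$, let $H(\phi)\in[0,L]$ be the Shannon entropy of the cell of a point drawn from $\nu\phi^2$. Let $\psi$ minimize the continuous function
\[
J(\phi)=\En(\phi)+\kappa H(\phi)
\]
over the sphere $\|\phi\|=1$. We may take $\psi\ge0$, since $J(|\psi|)\le J(\psi)$. Comparison with a constant function shows that
\begin{equation}\label{eq:energy}
\En(\psi)\le\kappa L=\eta^2/16 .
\end{equation}
Let $\rho$ be the distribution $\nu\psi^2$, and let $\rho_j$ be its mass on cell $j$. Sums over $j$ omit cells with $\rho_j=0$. For any $\xi:V\to\mathbb R$, expanding both sides verifies that
\begin{equation}\label{eq:ground}
\En(\xi\psi)=Q(\xi)+\En(\xi^2\psi,\psi),\qquad\text{where}\quad Q(\xi)=\frac12\sum w\,\psi\psi'(\xi-\xi')^2 .
\end{equation}
The minimality of $\psi$ gives a logarithmic Sobolev inequality at the level of cells.

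\begin{proposition}\label{prop:lsi}
Let $\xi>0$ satisfy $\E_\rho[\xi^2]=1$, and let $b_j=\E_\rho[\xi^2\mid\text{cell }j]$. Then
$\kappa\sum_j\rho_jb_j\ln b_j\le Q(\xi)$.
\end{proposition}
\begin{proof}
For $t$ in a neighborhood of $[0,1]$, let $\xi_t=\sqrt{1+t(\xi^2-1)}$ and $b_j(t)=1+t(b_j-1)$. Then $\|\xi_t\psi\|=1$, and cell $j$ has mass $\rho_jb_j(t)$ under $\nu\xi_t^2\psi^2$. By \eqref{eq:ground},
\[
J(\xi_t\psi)=\Big[Q(\xi_t)-\kappa\sum_j\rho_jb_j(t)\ln b_j(t)\Big]+\Big[\En(\xi_t^2\psi,\psi)-\kappa\sum_j\rho_jb_j(t)\ln\rho_j\Big].
\]
The first bracket is $O(t^2)$ as $t\to0$, because $\sum_j\rho_j(b_j-1)=0$. The second is affine in $t$ and equals $J(\psi)$ at $t=0$. The sum has a two-sided minimum at $t=0$, so the second bracket is constant. Hence the first bracket is nonnegative at $t=1$.
\end{proof}

From now on, shift each $F_i$ so that $\E_\rho[F_i]=0$.

\begin{proposition}\label{prop:tail}
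With $a=5R/\eta$, we have $\sum_{i=1}^n\rho(|F_i|>a)\le2\ell$.
\end{proposition}
\begin{proof}
Let $F$ be one of the functions $\pm F_i$, and let $\Lambda(\beta)=\ln\E_\rho[e^{\beta F}]$. Fix $0<\beta\le1$ and let $\xi=e^{(\beta F-\Lambda(\beta))/2}$. If $w(v,v')>0$, then
\[
(\xi-\xi')^2=4\xi\xi'\sinh^2\big(\beta(F(v)-F(v'))/4\big)\le\beta^2\xi\xi'/2,
\]
because $\sinh^2x\le2x^2$ for $|x|\le1$. Applying \eqref{eq:rows} to $\xi\psi$ gives $Q(\xi)\le\beta^2/4$.

The relative entropy of $\xi^2\rho$ with respect to $\rho$ is $\beta\Lambda'(\beta)-\Lambda(\beta)$. By the chain rule it is the sum of two terms.
\begin{itemize}
\item The first is the relative entropy of the cell distributions, $\sum_j\rho_jb_j\ln b_j$. By Proposition \ref{prop:lsi} it is at most $\beta^2/(4\kappa)=4L\beta^2/\eta^2$.
\item The second is an average of the relative entropies within cells. In cell $j$ this entropy is $\int_0^\beta t\Lambda_j''(t)\,dt$, where $\Lambda_j(t)=\ln\E_\rho[e^{tF}\mid\text{cell }j]$. Here $\Lambda_j''(t)$ is the variance of a variable confined to an interval of length $4/\eta$, so it is at most $4/\eta^2$. The second term is thus at most $2\beta^2/\eta^2$.
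\end{itemize}
Therefore $(\Lambda(\beta)/\beta)'\le6L/\eta^2$. Since $\Lambda(\beta)/\beta\to0$ as $\beta\to0$, we get $\Lambda(\beta)\le6L\beta^2/\eta^2$ on $[0,1]$.

Let $s=\ln(n/\ell)\le L$. Markov's inequality with $\beta=\eta\sqrt{s/(6L)}\le1$ gives
\[
\rho\big(F\ge\sqrt{24Ls}/\eta\big)\le e^{s-2s}=\ell/n .
\]
Either $s=0$ or $L=\ell$, so $Ls\le R^2$ and $\sqrt{24Ls}/\eta\le a$. Now sum over the $2n$ choices of $F$.
\end{proof}

We next cut $\psi$ into localized pieces, at a cost that depends only on the coordinates exceeding $a$.

\begin{proposition}\label{prop:localize}
There is a nonzero $\phi$ with $\En(\phi)\le(\eta^2/8)\|\phi\|^2$ such that each $F_i$ varies by at most $25R/\eta$ on the support of $\phi$.
\end{proposition}
\begin{proof}
Let $W=2\pi\sqrt\ell/\eta$ and $z(t)=\operatorname{sign}(t)\max\{|t|-a-1,0\}/W$. For $j\in\mathbb Z$, let
\[
\theta_j(t)=\begin{cases}\cos\big(\frac\pi2(z(t)-j)\big)&\text{if }|z(t)-j|\le1,\\0&\text{otherwise.}\end{cases}
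\]
The vector $\theta(t)=(\theta_j(t))_j$ is nonnegative and has Euclidean norm $1$. As a function of $t$, it is $\pi/(2W)$-Lipschitz and is constant on $[-a-1,a+1]$. Each $\theta_j$ is supported on an interval of length at most
\[
2W+2a+2\le(4\pi+12)R/\eta\le25R/\eta .
\]
For $I=(j_1,\dots,j_n)\in\mathbb Z^n$, let $\xi_I(v)=\prod_i\theta_{j_i}(F_i(v))$. Only finitely many of these functions are nonzero, and $\sum_I\xi_I^2=1$.

Let $\chi_i$ be the indicator of $|F_i|>a$. Take $v,v'$ with $w(v,v')>0$, and put $x_i=\langle\theta(F_i(v)),\theta(F_i(v'))\rangle\in[0,1]$. If $x_i<1$, then one of $|F_i(v)|,|F_i(v')|$ exceeds $a+1$, so both exceed $a$. Hence
\[
\sum_I(\xi_I-\xi_I')^2=2\Big(1-\prod_ix_i\Big)\le\sum_i2(1-x_i)\le\Big(\frac{\pi}{2W}\Big)^2\sum_i\chi_i\chi_i' .
\]
By \eqref{eq:rows} and Proposition \ref{prop:tail},
\[
\sum_IQ(\xi_I)\le\frac12\Big(\frac\pi{2W}\Big)^2\sum_i\|\chi_i\psi\|^2\le\Big(\frac\pi{2W}\Big)^2\ell=\frac{\eta^2}{16}.
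\]
Summing \eqref{eq:ground} over $I$ and using \eqref{eq:energy}, we obtain $\sum_I\En(\xi_I\psi)=\sum_IQ(\xi_I)+\En(\psi)\le\eta^2/8$. Since $\sum_I\|\xi_I\psi\|^2=1$, one of the functions $\phi=\xi_I\psi$ is as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Take $\phi$ from Proposition \ref{prop:localize}, and let $A_t=\{v:\phi(v)^2>t\}$ for $t>0$. By Cauchy--Schwarz,
\[
\int_0^\infty w(A_t,V\setminus A_t)\,dt=\frac12\sum w\,|\phi^2-\phi'^2|\le\sqrt{\En(\phi)\cdot2\|\phi\|^2}\le\frac\eta2\|\phi\|^2=\frac\eta2\int_0^\infty\nu(A_t)\,dt .
\]
So some nonempty $A_t$ obeys the boundary estimate, and it lies in the support of $\phi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (2)}\label{sec:two}
Let $\C$ satisfy $\epsilon$-fair treatment and $\delta$-rational fairness. Define
\[
w(c,c')=\sum_o\Pr[o]\,\Pr[c\mid o]\,\Pr[c'\mid o].
\]
This function is symmetric, and $\sum_{c'}w(c,c')=\nu(c)$. Join $c$ and $c'$ by an edge when $w(c,c')>0$, and let $\dist$ denote distance in this graph. By Lemma \ref{lem:local}, $d\le\Delta\cdot\dist$ on each connected component.

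Whatever the partition, we use the following predictor: run $\C$ to get $o$, sample a class $c'$ from $\Pr[\,\cdot\mid o]$, and output the block of $c'$. Its error is the total weight $w(c,c')$ of the ordered pairs lying in different blocks.

\paragraph{The bound $(k-1)\Delta$.}
Take the components as blocks. The error is zero in every group, and each block has diameter at most $(k-1)\Delta$. By Claim \ref{clm:diam}, this proves Theorem \ref{thm:exact} (2). It also settles the cases $T=k-1$ and $\Delta=0$. So assume that $\eta,\Delta>0$ and $T=50R/\eta$.

\paragraph{Choosing cells and coordinates.}
We treat each component separately. Let $r=\lfloor1/\eta\rfloor$, and choose a maximal set of \emph{centers} at pairwise graph distance greater than $2r$. If there are at least two centers, then the balls of radius $r$ around them are disjoint, and each contains at least $r+1>1/\eta$ classes. So there are at most $\max\{1,\eta k\}\le K$ centers. Form cells by assigning each class to a center within graph distance $2r$. Two classes in one cell are within graph distance $4/\eta$.

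If $m\le K$, use the functions $F_X(c)=\ln q_c(X)/\Delta$, one for each group. If $m>K$, use the graph distances to the centers. In either case, repeat functions if needed to obtain exactly $n$. All of them are $1$-Lipschitz for $\dist$ (in the first case by \eqref{eq:inf}). The hypotheses of Lemma \ref{lem:block} therefore hold on the component. They persist when we restrict $\nu$, $w$, the cells and the functions to any nonempty subset.

\paragraph{Building the partition.}
Apply Lemma \ref{lem:block}, remove the resulting set $A$ as a block, and repeat on the remaining classes. If $m\le K$, then \eqref{eq:inf} gives $\diam(A)\le50R\Delta/\eta=\Delta T$. If $m>K$, take $c,c'\in A$ and let $x$ be the center of $c$. Then $\dist(c',x)\le2r+25R/\eta$, so $\dist(c,c')\le29R/\eta$, and again $\diam(A)\le\Delta T$. Condition (a) follows from Claim \ref{clm:diam}.

Charge each separated ordered pair to whichever of its two blocks was removed first. Block $A$ is charged weight at most $\eta\,\nu(A)$. The total error is thus at most $\eta$, which is condition (b).

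\paragraph{The error within a group.}
Fix $X$, and let $t(c)=\alpha_X(c)/\nu(c)=q_c(X)/\Pr[X]$. Fair treatment implies $\Pr[o\mid c,X]\le e^\epsilon\Pr[o\mid c]$. So the error within $X$ is at most $e^\epsilon\sum t(c)w(c,c')$, summed over separated ordered pairs.

If a pair $(c,c')$ of positive weight is charged to $A$, then $c$ is within base-rate distance $\Delta T+\Delta$ of every class in $A$. By \eqref{eq:inf},
\[
t(c)\le e^{\Delta T+\Delta}\min_{x\in A}t(x)\le e^{\Delta T+\Delta}\,\frac{\alpha_X(A)}{\nu(A)} .
\]
The error within $X$ is therefore at most $e^{\epsilon+\Delta+\Delta T}\eta\sum_A\alpha_X(A)\le e^{2\Delta T}\eta$, since $\epsilon\le\Delta$ and $T\ge50$. \qed

\subsection{Contexts from Graphs}
The lower bounds rest on a converse to Lemma \ref{lem:local}.

\begin{lemma}\label{lem:realize}
Let $\Delta=\Delta(\epsilon,\delta)>0$. Let $G=(V,E)$ be a graph without isolated vertices, and let $\nu$ be a positive distribution on $V$. For $c\in V$, let $q_c$ be a positive distribution on a common set of groups, with $\osc(\ln q_c-\ln q_{c'})\le\Delta$ on every edge $\{c,c'\}$. Then there is a context with class set $V$ and with these $\nu$ and $q_c$ such that:
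\begin{enumerate}
\item[(i)] some classifier satisfies $\epsilon$-fair treatment and $\delta$-rational fairness;
\item[(ii)] if a partition of $V$ cuts an edge, then every block predictor has positive error;
\item[(iii)] if $\epsilon\le3/2$, $\nu(c)=\deg(c)/(2|E|)$ for all $c$, and a partition cuts a fraction $x$ of the edges, then every block predictor has error at least $x/100$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $c\sim\nu$ and $X\sim q_c$. Let $t=\epsilon/\Delta\le1/2$. For each edge $z=\{c,c'\}$ at $c$, let the feature be $z$ with probability
\[
\Pr[z\mid c,X]=\frac{e^{-\epsilon}}{2\deg(c)}\left(\frac{q_{c'}(X)}{q_c(X)}\right)^{t}\in\left[\frac{e^{-2\epsilon}}{2\deg(c)},\ \frac1{2\deg(c)}\right].
\]
The inclusion follows from \eqref{eq:inf}. With the remaining probability, the feature is $c$ itself. Let $\C$ output the feature.

Given $c$, the probability of an edge varies between groups by a factor of at most $e^{t\Delta}=e^\epsilon$. So does the total probability $y_X\le1/2$ of seeing an edge. If $y_Y\le y_X$, then $1\le(1-y_Y)/(1-y_X)\le y_X/y_Y$, because $y(1-y)$ increases on $[0,1/2]$. Thus $\C$ satisfies $\epsilon$-fair treatment.

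An outcome that names a class has spread $0$. On the outcome $\{c,c'\}$, the ratio $p_X(c)/p_X(c')$ is $(q_c(X)/q_{c'}(X))^{1-2t}$ times a factor independent of $X$. Its spread is therefore at most $(1-2t)\Delta=\Delta-2\epsilon$. Since $\delta_2(\Delta/2-\epsilon)=\delta$, the second part of Claim \ref{clm:spreadRF} proves (i).

A cut edge $z=\{c,c'\}$ contributes at least $\min\{\Pr[c,z],\Pr[c',z]\}>0$ to the error of any predictor, which proves (ii). In the setting of (iii), this contribution is at least $e^{-3}/(4|E|)\ge1/(100|E|)$.
\end{proof}

By the \textbf{path of length $N$} we mean the path on $\{0,\dots,N\}$, with two groups and $q_c\propto(e^{c\Delta},1)$. In it, $d(c,c')=|c-c'|\Delta$.

\begin{proposition}\label{prop:sharp}
The bounds of Theorem \ref{thm:exact} cannot be decreased, in the sense stated there.
\end{proposition}
\begin{proof}
For (2) we may assume $\Delta>0$. Apply Lemma \ref{lem:realize} to the path of length $k-1$. By (ii), only the one-block partition can be predicted without error. Let $\nu$ tend to the point mass at $0$. The two groups then become equally likely, so the ratio of their base rates for class $k-1$ tends to $e^{(k-1)\Delta}$.

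For (1), take constant features, let the classes and the groups both be $\{1,\dots,m\}$, and let $\alpha_X(c)$ be proportional to $e^\tau$ if $c=X$ and to $1$ otherwise. This context is $\tau$-trivial, and the outcome of any classifier is independent of the individual. Consider the game that pays $1$ for guessing the class and $0$ otherwise. On any outcome, a fair strategy guesses some class $X$ with probability at most $1/m$. In group $X$, it earns at most the fraction $1/m+(1-1/m)e^{-\tau}=e^{-\delta_m(\tau)}$ of the optimum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (3)}\label{sec:three}
We need a standard fact from discrepancy theory, and include its proof.

\begin{claim}\label{clm:matrix}
Let $b,D$ be integers with $1\le b\le D/10$. There is a $\pm1$ matrix $M$ with $2D\cdot24^b$ rows and $D$ columns such that $\osc(Mv)\ge\sqrt{Db/10}$ for every $v\in\{0,\pm1\}^D$ with at least $D/10$ nonzero entries.
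\end{claim}
\begin{proof}
A sum $Z$ of $j$ independent uniform signs has $\E[Z^2]=j$ and $\E[Z^4]\le3j^2$. By the Paley--Zygmund inequality and symmetry, $\Pr[Z\ge\sqrt{j/2}]\ge1/24$.

Choose $M$ uniformly, and fix $v$ with $s\ge D/10$ nonzero entries. Split its support into $b$ parts, each of size at least $s/(2b)$. With probability at least $24^{-b}$, a given entry of $Mv$ is at least $b\sqrt{s/(4b)}\ge\sqrt{Db/40}$. So all rows fail with probability at most $e^{-2D}$. Since $3^De^{-2D}<1$, some $M$ succeeds for every $v$. Apply this to $v$ and $-v$.
\end{proof}

In both cases below we use Lemma \ref{lem:realize} with $\nu$ proportional to the degrees. We suppose that the resulting context is $(\tau,\eta)$-trivial and show that $\tau=\Omega(\Delta T)$. All implied constants are absolute.

\paragraph{The case $\ell<480$.}
Use the path of length $N=\min\{k-1,\lfloor1/(200\eta)\rfloor\}$. Cutting an edge costs error at least $1/(100N)>\eta$, so there is only one block. Claim \ref{clm:diam} gives $\tau\ge N\Delta/2$. By \eqref{eq:R} we have $R=O(1)$, and hence $N=\Omega(T)$.

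\paragraph{The case $\ell\ge480$.}
Here $\eta k\ge K-3\ge K/2$, and in particular $\eta>0$. Set
\[
D=\lfloor\ell/48\rfloor,\qquad b=\min\big\{\lfloor D/10\rfloor,\ 1+\lfloor\log_{24}(n/\ell)\rfloor\big\},\qquad r=\lfloor1/(400\eta)\rfloor .
\]
All three are positive integers. By \eqref{eq:R}, $b=\Omega(\ln(en/\ell))$, so $Db=\Omega(R^2)$. Take $M$ from Claim \ref{clm:matrix} and use its rows as the groups. Their number is $2D\cdot24^b\le n\le m$.

Let $G$ be the cube $\{0,1\}^D$ with each edge subdivided into $r$ equal segments, so that its vertices are points of $[0,1]^D$. It has at most $r4^D\le K/(400\eta)\le k$ vertices. To the vertex $y$ assign the distribution
\[
q_y(X)\propto\exp\Big(\frac{r\Delta}2(My)_X\Big).
\]
Then $d(y,y')=\frac{r\Delta}2\osc(M(y-y'))$. Adjacent vertices differ by $1/r$ in one coordinate, so their distance is at most $\Delta$ and Lemma \ref{lem:realize} applies.

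Suppose that $\tau<\frac{r\Delta}4\sqrt{Db/10}$. By Claims \ref{clm:diam} and \ref{clm:matrix}, any two corners of the cube in one block are at Hamming distance less than $D/10$. A block therefore contains at most $\sum_{i\le D/10}\binom Di\le2^{D/2}$ corners. The edge-isoperimetric inequality for the cube \cite{Hart} says that $s$ corners span at most $\frac s2\log_2s$ edges. So at most $D2^D/4$ of the $D2^{D-1}$ original edges have both ends in the same block.

Each of the other original edges contains a cut segment, so at least a $1/(2r)$ fraction of the edges of $G$ is cut. By Lemma \ref{lem:realize} (iii), the error is at least $1/(200r)\ge2\eta$, a contradiction. Hence
\[
\tau\ge\frac{r\Delta}4\sqrt{Db/10}=\Omega(\Delta R/\eta)=\Omega(\Delta T).
\]
This proves part (3). \qed

\subsection{Concluding the Proof of Theorem \ref{thm:main}}
Sections \ref{sec:one}, \ref{sec:two} and \ref{sec:three} establish the three parts of Theorem \ref{thm:main}. The first two of these sections also prove the bounds of Theorem \ref{thm:exact}, and Proposition \ref{prop:sharp} shows that those bounds are sharp.

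\appendix
\section{A Characterization with Constant Loss}\label{app}
By Theorem \ref{thm:exact}, $\tau$-triviality characterizes fairness only up to a factor of order $k$. This factor disappears if blocks may overlap.

Call $\cP$ \textbf{$(\epsilon,\tau)$-locally trivial} if some classifier satisfying $\epsilon$-fair treatment always outputs a class $\hat c$ with $d(f(\sigma),\hat c)\le\tau$. This is the feasibility of a linear program with one variable $\Pr[\hat c\mid z]$ for each class $\hat c$ and feature value $z$. Indeed, fair treatment is a system of linear inequalities in these variables, and the distance condition sets some of them to zero.

\begin{theorem}
For every context $\cP$:
\begin{enumerate}
\item[(1)] If $\cP$ is $(\epsilon,\tau)$-locally trivial, then some classifier satisfies $\epsilon$-fair treatment and $(\epsilon+\tau)$-rational fairness.
\item[(2)] If some classifier satisfies $\epsilon$-fair treatment and $\delta$-rational fairness, with $\delta<\ln2$, then $\cP$ is $(\epsilon,\Delta(\epsilon,\delta))$-locally trivial.
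\end{enumerate}
\end{theorem}
\begin{proof}
For (1), the witnessing classifier has $\diam(S_o)\le2\tau$ for all $o$. Lemma \ref{lem:local} gives $h_o\le2\tau+2\epsilon$. Now apply Claim \ref{clm:spreadRF} and the inequality $\delta_m(x)\le x$.

For (2), replace each outcome $o$ by a fixed member of $S_o$. By Lemma \ref{lem:local}, this class is within distance $\Delta$ of the true class. Merging outcomes only sums the fair treatment inequalities, so they continue to hold.
\end{proof}

In particular, let $\epsilon\le1/2$ and solve the program with parameters $(\epsilon,9\epsilon)$. If it is infeasible, then no classifier satisfies $\epsilon$-fair treatment and $\epsilon$-rational fairness. If it is feasible, then its solution satisfies $\epsilon$-fair treatment and $10\epsilon$-rational fairness, whatever the numbers of classes and groups.

\end{document}
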